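# The Exact Optimal Rate of Historical Gradient Methods in Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anagnostides and Penna found the exact stability region and the best learning rate of Optimistic Gradient Descent/Ascent (OGDA) in bilinear games. They also reduced the convergence of any method that combines the last $k$ strategies and gradients to the stability of a polynomial. We optimize the rate of convergence over this entire class. For every odd $k\ge3$ and every condition number $\kappa>1$, we show that the optimal rate is an explicit value of the Jacobi elliptic sine. The optimal method is unique up to the sign of its learning rate, and it is given by a rational function of Zolotarev. We also solve the case $k=2$ exactly. For even $k\ge4$ the elliptic formula is a strict lower bound, with an error that is exponentially small in $k$.

In particular, optimally tuned OGDA has rate about $1-1/(6\kappa^2)$, an explicit three-step method has rate about $1-1/(2\kappa)$, and no time horizon improves the constant $1/2$. The matrix of the game may be singular or rectangular.

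## 1 Introduction

Bilinear zero-sum games, with objective $f(\mathbf x,\mathbf y)=\mathbf x^TA\mathbf y$, are the basic test for gradient-based learning in minimax problems. They already contain the rotational behavior that makes adversarial training difficult, and plain Gradient Descent/Ascent diverges on them. A small amount of memory repairs this. OGDA, which goes back to Popov [15], reuses one past gradient, and Daskalakis et al. [5] showed that its last iterate approaches the Nash equilibria.

Anagnostides and Penna [3] made this guarantee exact. For a square non-singular matrix, their Theorem 3.1 says that OGDA with learning rate $\eta\neq0$ converges from every initial state if and only if $|\eta|<1/(\sqrt3\|A\|)$. Their proof also identifies the fastest learning rate. They then introduced *Historical Gradient Descent/Ascent* (HGDA), in which both players apply the same linear rule to the last $k$ rounds. Their Theorem 4.1 tests whether a given rule converges.

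A test for a given rule does not say which rule to use. With horizon $k$ there are $2k-1$ free coefficients, and the rate is a non-convex and non-smooth function of them. This leads to the question we study: what is the fastest convergence that $k$ steps of memory allow, and which method attains it?

**Related Work.** Let $\kappa$ be the ratio of the largest to the smallest non-zero singular value of $A$. Zhang and Yu [20] computed the optimal rate of OGDA and gave a numerical procedure for variants with more parameters. De Montbrun and Renault [6] obtained the exact threshold, rate and best learning rate of OGDA for arbitrary matrices. That best rate is $1-(1+o(1))/(6\kappa^2)$. Xue and Bailey [19] reduce finite-memory rules in network zero-sum games to scalar games. Anagnostides and Panageas [2] extend the frequency-domain approach to non-linear operators.

For general first-order methods, the optimal asymptotic rate per gradient evaluation is $\sqrt{(\kappa-1)/(\kappa+1)}\approx1-1/\kappa$; see [4, 9, 17]. Rates of this order have been obtained with two evaluations per iteration [4], with restarts [11], and with time-varying learning rates [17]. These methods are not instances of HGDA. We will see that the general bound is not attainable by HGDA.

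Stationary $k$-step iterations have long been studied through conformal maps [12]. Optimizing their rate is a robust stabilization problem in the sense of Khargonekar and Tannenbaum [10], a viewpoint that Wu et al. [18] develop for quadratic minimization. Such arguments rest on the Schwarz–Pick lemma, so their bounds do not depend on the horizon. To capture the horizon we borrow two classical ideas. The first is the link between Zolotarev's rational functions [1] and condensers, due to Gonchar [8]. The second is the use of equilibrium measures in an external field [16].

**Our Contributions.** In Section 3 we determine the optimal rate among all two-step methods, the class that contains OGDA (Theorem 3.1). Section 4 contains our main result (Theorem 4.1). Every method of horizon $k\ge2$ has worst-case rate at least
$$\rho_k=\operatorname{sn}\big(K(m_k)/k;\,m_k\big),$$
where the elliptic nome of the modulus $m_k$ is the $k$-th root of the nome of $(\kappa-1)/(\kappa+1)$. The bound is attained if and only if $k$ is odd, and in that case we write down all optimal methods. To our knowledge, these exact finite-horizon rates are new. The table compares them with OGDA.

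| Class of methods | Best rate for $\kappa=2$ | $1-\text{rate}$ as $\kappa\to\infty$ |
|---|---|---|
| OGDA [3, 6, 20] | $0.956$ | $\sim 1/(6\kappa^2)$ |
| Horizon $2$ | $0.937$ | $\sim 8/(27\kappa^2)$ |
| Horizon $3$ | $0.771$ | $\sim 1/(2\kappa)$ |
| Infimum over all horizons | $0.764$ | $\sim 1/(2\kappa)$ |

For even $k\ge4$ we give upper and lower bounds, but not the exact optimum.

## 2 Preliminaries

**Historical Gradient Descent/Ascent.** Let $A$ be a real matrix of any shape. Write $\mathbf w=(\mathbf x,\mathbf y)$ and $F(\mathbf w)=(A\mathbf y,-A^T\mathbf x)$. The set of Nash equilibria is $\mathcal N=\ker A^T\times\ker A$. A *method of horizon $k$* is a recursion
$$\mathbf w_{t+k}=\sum_{j=1}^kp_j\mathbf w_{t+k-j}-\eta\sum_{j=1}^kq_jF(\mathbf w_{t+k-j})\tag{1}$$
with real coefficients and $\sum_jp_j=1$. The last condition makes every equilibrium a fixed point. As in [3], we encode the method by
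$$S(z)=z^k-\sum_jp_jz^{k-j},\qquad G(z)=\sum_jq_jz^{k-j}.$$
Thus $S$ is monic of degree $k$, $S(1)=0$, and $\deg G<k$. OGDA has $S=z(z-1)$ and $G=2z-1$. We absorb $\eta$ into $G$, except when we display an explicit method, and we put
$$P_\sigma(z)=S(z)+i\sigma G(z).$$
A polynomial is *stable* if its roots lie in the open unit disc. The following decoupling is standard; compare [3, 19, 20].

**Proposition 2.1.** *Let $A\neq0$. The largest value of $\limsup_t\operatorname{dist}(\mathbf w_t,\mathcal N)^{1/t}$ over all initial states equals the largest modulus of a root of $P_\sigma$, as $\sigma$ ranges over the non-zero singular values of $A$. If these polynomials and $S(z)/(z-1)$ are stable, then $\mathbf w_t$ converges to a Nash equilibrium.*

*Proof.* Let $\mathbf u,\mathbf v$ be unit left and right singular vectors for $\sigma>0$. By (1), the scalar $\mathbf u^T\mathbf x_t-i\mathbf v^T\mathbf y_t$ obeys the linear recursion with characteristic polynomial $P_\sigma$, and its initial values are arbitrary. Over a singular basis, the squared moduli of these scalars sum to $\operatorname{dist}(\mathbf w_t,\mathcal N)^2$. The projection of $\mathbf w_t$ onto $\mathcal N$ obeys the recursion with characteristic polynomial $S$. Both claims follow. $\square$

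**Optimal Rate.** Fix $0<\mu<L$, and set
$$\kappa=\frac L\mu,\qquad m=\frac{\kappa-1}{\kappa+1}.$$
The *rate* of a method is $\max\{|z|:P_\sigma(z)=0,\ \sigma\in[\mu,L]\}$. By Proposition 2.1, this is its worst rate of convergence over games whose non-zero singular values lie in $[\mu,L]$.

Let $r_k$ be the smallest rate of a method of horizon $k$. The minimum exists, because the rate is continuous in the coefficients and the methods of rate at most $1$ form a non-empty compact set. Rescaling $G$ shows that $r_k$ depends on $\mu,L$ only through $\kappa$. Multiplying $S$ and $G$ by $z$ shows that $r_{k+1}\le r_k$. Clearly $r_1=1$.

**A Change of Variable.** For a target rate $\rho\in(0,1)$, let
$$b=\sqrt{\frac{1+\rho}{1-\rho}},\qquad a=\frac1b,\qquad z(s)=\rho\,\frac{ib-s}{ib+s}.\tag{2}$$
Let $\overline{\mathbb H}$ be the closed upper half-plane together with $\infty$. The map (2) sends $\overline{\mathbb H}$ onto the disc $|z|\le\rho$, and it satisfies
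$$z(-ia)=1,\qquad z(-ib)=\infty,\qquad z(-\bar s)=\overline{z(s)},\qquad z(-s)=\rho^2/z(s).$$
The angle
$$\theta(s)=-\arg(1-z(s))=\arg\frac{s+ib}{s+ia}\in\left(-\tfrac\pi2,\tfrac\pi2\right)$$
is continuous on $\overline{\mathbb H}$ and harmonic in its interior. For real $s$,
$$\theta(s)=\int_a^b\frac{s\,dv}{s^2+v^2},\qquad\theta'(s)=\frac{(b-a)(1-s^2)}{(s^2+a^2)(s^2+b^2)}.\tag{3}$$

### 2.1 Elliptic Functions and Potentials

For $\ell\in(0,1)$ write $\ell'=\sqrt{1-\ell^2}$. The Jacobi function $\operatorname{sn}(\cdot\,;\ell)$ and the complete integral $K(\ell)$ are defined by
$$\operatorname{sn}^{-1}(x;\ell)=\int_0^x\frac{dv}{\sqrt{(1-v^2)(1-\ell^2v^2)}},\qquad K(\ell)=\operatorname{sn}^{-1}(1;\ell).$$
We also use
$$M(\ell)=\frac{\pi K(\ell')}{2K(\ell)},\qquad V_\ell(t)=\sqrt{\frac{1+\operatorname{sn}(t;\ell)}{1-\operatorname{sn}(t;\ell)}}\in[0,\infty]\quad(|t|\le K(\ell)).$$
The function $M$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. The *nome* of $\ell$ is $e^{-2M(\ell)}$.

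Let $I_\ell=[\alpha,\beta]$, where $\beta=\sqrt{(1+\ell)/(1-\ell)}$ and $\alpha=1/\beta$. Note that $[\mu,L]=\sqrt{\mu L}\,I_m$. Let
$$R(s)=\sqrt{(\alpha^2-s^2)(\beta^2-s^2)}$$
be the branch that is analytic off $\pm I_\ell$ and has $R(0)=1$. It is even. It is positive on $(-\alpha,\alpha)$ and on the imaginary axis, and negative on $(\beta,\infty)$. Its boundary value from above on $I_\ell$ is $R_+=-i|R|$.

The *potential* of a measure $\tau$ on a compact interval in $(0,\infty)$ is
$$U^\tau(s)=\int\log\left|\frac{v+s}{v-s}\right|d\tau(v),$$
and $\|\tau\|$ denotes its mass. Our measures have densities that are bounded apart from inverse square roots at the endpoints, so their potentials are continuous on the Riemann sphere.

Suppose $g$ is even, analytic off $\pm I_\ell$, real on the rest of the real line, and zero at infinity. Suppose also that its boundary values are continuous apart from such endpoint singularities. Cauchy's formula then gives
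$$g(s)=\int_{I_\ell}\frac{2v\,d\tau(v)}{v^2-s^2},\qquad U^\tau(s)=\operatorname{Re}\int_0^sg,\qquad\text{where }d\tau=\frac1\pi\operatorname{Im}g_+(v)\,dv.\tag{4}$$

The next facts are classical [1]. We verify the normalizations in Appendix A.1.

**Proposition 2.2.** *Write $M=M(\ell)$ and $K=K(\ell)$.*

*(a) The measure $d\nu_\ell=dv/(\ell'K|R(v)|)$ is a probability measure on $I_\ell$. Its potential equals $\pm M$ on $\pm I_\ell$, and lies in $(-M,M)$ everywhere else.*

*(b) There is an odd elliptic function $X_\ell$ of order two, with periods $4M$ and $2\pi i$, such that $X_\ell(2M-u)=X_\ell(u)$. It maps the rectangles $|\operatorname{Re}u|<M$, $0<\pm\operatorname{Im}u<\pi$ conformally onto the upper and lower half-planes. For $|\operatorname{Re}u|\le M$ we have $U^{\nu_\ell}(X_\ell(u))=\operatorname{Re}u$, and $X_\ell(u)\in[-\alpha,\alpha]$ if and only if $\operatorname{Im}u\in2\pi\mathbb Z$. Moreover, $X_\ell(M\pm i\pi/2)=1$ and*
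$$X_\ell\Big(\frac{i\pi}2+\frac{i\pi t}{2K}\Big)=iV_\ell(t)\qquad(|t|\le K).\tag{5}$$
*In particular, $X_\ell$ has a simple zero at $0$ and a simple pole at $i\pi$.*

*(c) $\displaystyle\int\theta\,d\nu_\ell=\frac{\pi}{2K}\operatorname{sn}^{-1}(\rho;\ell)$.*

## 3 Analysis of Two-Step Methods

We first ask how much can be gained without storing more than OGDA does. Fix $\rho\in(0,1)$ and a method of horizon $2$. Substitute $z=z(-iv)=\rho(b+v)/(b-v)$, and write
$$N(v)=(b-v)^2S(z)=n_2v^2+n_1v+n_0,\qquad D(v)=(b-v)^2G(z)=d_2v^2+d_1v+d_0.$$
These real polynomials satisfy $N(a)=0$, $D(b)=0$ and $N(b)\ne0$. Conversely, every such pair comes from a method, up to a common factor.

Both roots of $P_\sigma$ lie in $|z|<\rho$ exactly when $N+i\sigma D$ has two roots in $\operatorname{Re}v<0$. By the classical Hermite criterion, a complex polynomial $c_2v^2+c_1v+c_0$ has this property if and only if $\operatorname{Re}c_0\bar c_1$ and $\operatorname{Re}c_1\bar c_2$ are positive and their product exceeds $(\operatorname{Im}c_0\bar c_2)^2$. We have obtained the following.

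**Proposition 3.1.** *A method of horizon $2$ has rate less than $\rho$ if and only if, for all $\sigma\in[\mu,L]$,*
$$(n_0n_1+\sigma^2d_0d_1)(n_1n_2+\sigma^2d_1d_2)>\sigma^2(d_0n_2-n_0d_2)^2\tag{6}$$
*and both factors on the left are positive.*

In Appendix A.2 we eliminate the coefficients from these inequalities. The result is a single equation.

**Theorem 3.1.** *The optimal rate $r_2$ is the unique $\rho\in(0,1)$ such that*
$$\rho^{2/3}=m^{2/3}+\big((1-m^2)(1-\rho^2)\big)^{1/3}.\tag{7}$$
*In particular, $1-r_2\sim8/(27\kappa^2)$ as $\kappa\to\infty$.*

As $\kappa\downarrow1$, equation (7) gives $r_2\to1/\sqrt2$. This is the rate that the analysis of OGDA in [3] yields when all singular values are equal. For large $\kappa$, the best two-step method is faster than the best OGDA by a factor tending to $16/9$, but the dependence on $\kappa$ remains quadratic.

## 4 Optimal Historical Methods

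Now fix any $k\ge2$. Define $m_k\in(0,1)$ and $\rho_k\in(0,1)$ by
$$M(m_k)=\frac{M(m)}k,\qquad\rho_k=\operatorname{sn}\Big(\frac{K(m_k)}k;\,m_k\Big).\tag{8}$$
In this section we use the change of variable (2) with $\rho=\rho_k$. The symbols $I,R,\nu,X,V,M,K$ without an index refer to the modulus $m_k$.

For the interval $[\mu,L]$ we use the function $Y=\sqrt{\mu L}\,X_m$ and the probability measure $\omega$ obtained by dilating $\nu_m$ by $\sqrt{\mu L}$. By Proposition 2.2,
$$|U^\omega|\le kM,\qquad U^\omega=\pm kM\ \text{ exactly on }\pm[\mu,L].\tag{9}$$
Finally, put $u_0=-i\pi(k-1)/(2k)$. Since $V(K/k)=b$ and $V(-K/k)=a$, equation (5) gives
$$X(u_0)=-ia,\qquad X(u_0-i\pi/k)=-ib.\tag{10}$$

The lower bound comes from two constraints on the roots of $P_\sigma$. The condition $S(1)=0$ forces their angles $\theta$ to add up to at least $\pi/2$ in absolute value. The affine dependence of $P_\sigma$ on $\sigma$ bounds their average potential. To compare the two, we write $\theta$ as a potential plus a remainder that is largest exactly on $I$.

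**Proposition 4.1.** *There are a constant $c>0$ and a measure $\tau$ on $I$, whose density is bounded and is positive in the interior of $I$, such that*
$$\theta-U^\tau\le c\ \text{ on }\overline{\mathbb H},\ \text{ with equality exactly on }I,\qquad\text{and}\qquad c+M\|\tau\|=\frac\pi{2k}.$$

*Proof.* Let
$$\lambda=\frac{a+b}{\sqrt{(a+b)^2+(\beta-\alpha)^2}},\qquad g(s)=(b-a)\,\frac{1-s^2-\lambda R(s)}{(s^2+a^2)(s^2+b^2)}.$$
We have $R(s)^2=(1-s^2)^2-(\beta-\alpha)^2s^2$ and $ab=1$. Hence the numerator vanishes at $\pm ia$ and $\pm ib$. So $g$ is analytic off $\pm I$, and (4) applies to it. The resulting measure is
$$d\tau=\frac{\lambda(b-a)|R(v)|}{\pi(v^2+a^2)(v^2+b^2)}\,dv.$$

Put $\psi=\theta-U^\tau$. By (3) and (4), for real $s>0$,
$$\psi'(s)=\frac{\lambda(b-a)\operatorname{Re}R_+(s)}{(s^2+a^2)(s^2+b^2)}.$$
Thus $\psi$ increases strictly on $[0,\alpha]$ from $\psi(0)=0$ to some value $c>0$. It equals $c$ on $I$, and it decreases strictly on $[\beta,\infty]$ to $\psi(\infty)=0$. On the real line $\psi$ is odd. Since $\psi$ is continuous on $\overline{\mathbb H}$ and harmonic inside, the maximum principle proves the first claim.

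Now integrate the identity $\theta=c+U^\tau$, valid on $I$, against $\nu$. The kernel of the potential is symmetric, so
$$\int\theta\,d\nu=c+\int U^\nu d\tau=c+M\|\tau\|.$$
By Proposition 2.2(c) and (8), the left side is $\pi/(2k)$. $\square$

To a method with $G\neq0$ we associate the rational function
$$Z(s)=\frac{iS(z(s))}{G(z(s))}.\tag{11}$$
Every solution of $Z(s)=\sigma$ gives a root $z(s)$ of $P_\sigma$. If $S$ and $G$ are coprime, all roots arise in this way. We now show that a rate of at most $\rho_k$ leaves no freedom in the choice of $Z$.

**Proposition 4.2.** *Suppose that a method of horizon $k$ has rate at most $\rho_k$. Then its rate equals $\rho_k$ and, after possibly replacing $G$ by $-G$,*
$$Z(X(u))=Y\big(k(u-u_0)\big)\qquad\text{for all }u.\tag{12}$$

*Proof.* For $\sigma\in[\mu,L]$, write the roots of $P_\sigma$, with multiplicity, as $z(s_j(\sigma))$, where $s_1(\sigma),\dots,s_k(\sigma)\in\overline{\mathbb H}$.

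*The angles.* We have
$$\prod_j\big(1-z(s_j(\sigma))\big)=P_\sigma(1)=i\sigma G(1),$$
and the product is non-zero. Hence $G(1)\ne0$, and $\sum_j\theta(s_j(\sigma))$ is an odd multiple of $\pi/2$. This sum is continuous in $\sigma$, so it is constant. Replacing $G$ by $-G$ conjugates the roots and changes the sign of the sum. We may therefore assume
$$\sum_j\theta(s_j(\sigma))\ge\frac\pi2\qquad(\sigma\in[\mu,L]).\tag{13}$$

*The potentials.* From (2),
$$z(v)-z(s)=\frac{2i\rho b\,(s-v)}{(ib+v)(ib+s)}.$$
For real $v$ we also have $|ib+v|=|ib-v|$ and $z(-v)=\overline{z(v)}$. Since $S$ and $G$ are real, it follows that for all but finitely many $v\in I$,
$$\prod_j\left|\frac{v+s_j(\sigma)}{v-s_j(\sigma)}\right|=\left|\frac{P_\sigma(\overline{z(v)})}{P_\sigma(z(v))}\right|=\left|\frac{\sigma+Z(v)}{\sigma-Z(v)}\right|.$$
A factor with $s_j=\infty$ is read as $1$. Take logarithms and integrate against $d\tau(v)\,d\omega(\sigma)$. Fubini's theorem applies: $\tau$ has bounded density, so the $\tau$-integral of $\big|\log|(v+s)/(v-s)|\big|$ is bounded uniformly in $s$. Using (9), we get
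$$\int\sum_jU^\tau(s_j(\sigma))\,d\omega(\sigma)=\int U^\omega(Z(v))\,d\tau(v)\le kM\|\tau\|.\tag{14}$$

*Equality.* Combining (13), (14) and Proposition 4.1 gives
$$\frac\pi2\le\int\sum_j(\theta-U^\tau)(s_j(\sigma))\,d\omega(\sigma)+\int U^\omega(Z(v))\,d\tau(v)\le kc+kM\|\tau\|=\frac\pi2.$$
So both integrals attain their upper bounds. The densities of $\omega$ and $\tau$ are positive inside their intervals. By continuity, it follows that every $s_j(\sigma)$ lies in $I$ for every $\sigma\in[\mu,L]$, and that $Z(I)\subseteq[\mu,L]$. In particular, all roots have modulus $\rho_k$, and $Z^{-1}([\mu,L])=I$. Since $Z(-\bar s)=-\overline{Z(s)}$, we also have $Z^{-1}(-[\mu,L])=-I$.

*Identification.* The functions $U^\omega\circ Z$ and $kU^\nu$ are continuous on the sphere, harmonic off $\pm I$, and equal to $\pm kM$ on $\pm I$. Hence they coincide.

By (10), $Z(X(u_0))=iS(1)/G(1)=0$. Since $Y$ has a simple zero at $0$, near $u_0$ we can write $Z(X(u))=Y(\phi(u))$, with $\phi$ analytic and $\phi(u_0)=0$. Applying $U^\omega$ and Proposition 2.2(b) gives $\operatorname{Re}\phi(u)=k\operatorname{Re}u$. Therefore $\phi(u)=k(u-u_0)$, and (12) follows by analytic continuation. $\square$

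It remains to decide when (12) has a rational solution. This depends only on the parity of $k$, and the solution is a Zolotarev function. To describe it, define for each odd integer $j$ with $|j|\le k$ the point of the Riemann sphere
$$\zeta_j=\rho_k\,\frac{V(K/k)+V(jK/k)}{V(K/k)-V(jK/k)}.$$
For odd $k$ we have $\zeta_{-k}=\rho_k$, $\zeta_{-1}=1$, $\zeta_1=\infty$ and $\zeta_k=-\rho_k$.

**Theorem 4.1.** *Let $\kappa>1$ and $k\ge2$, and let $\rho_k$ be given by (8).*

*(i) We have $r_k\ge\rho_k$, with equality if and only if $k$ is odd.*

*(ii) For odd $k$, the optimal method is unique up to the sign of the learning rate. With $G$ normalized to be monic, $S$ and $G$ have simple roots, and:*

- *the roots of $S$ form the set $\{\zeta_j,\ \rho_k^2/\zeta_j: j\equiv3\bmod4\}$;*
- *the roots of $G$ are the finite points of $\{\zeta_j,\ \rho_k^2/\zeta_j: j\equiv1\bmod4\}$;*
- *$|\eta|=|S(z_0)/G(z_0)|/\sqrt{\mu L}$, where $z_0=\rho_k\big(\rho_k+i\sqrt{1-\rho_k^2}\big)$.*

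*(iii) This method converges to a Nash equilibrium from every initial state, for every real matrix with $\|A\|\le L$. If the non-zero singular values of $A$ are also at least $\mu$, then $\operatorname{dist}(\mathbf w_t,\mathcal N)=O(t\rho_k^{\,t})$.*

*Proof.* (i) Proposition 4.2 gives $r_k\ge\rho_k$. Let $H(u)=Y(ku+i\pi(k-1)/2)$ be the right side of (12). It is elliptic of order $2k$ for the periods $4M$ and $2\pi i$. The function $X$ has order two, and its fibers are the pairs $\{u,2M-u\}$ modulo these periods. Hence $H$ is a rational function of $X$ if and only if $H(2M-u)=H(u)$.

The symmetry $Y(2kM-u)=Y(u)$ gives
$$H(2M-u)=Y\big(ku-i\pi(k-1)/2\big).$$
So the condition is that $i\pi(k-1)$ be a period of $Y$, which holds exactly when $k$ is odd. For even $k$, therefore, no method has rate at most $\rho_k$. Since $r_k$ is attained, $r_k>\rho_k$.

Let $k$ be odd. Then (12) defines a rational function $Z$ of degree $k$. By (5), it maps the extended imaginary axis into itself. By (10), it has a zero at $-ia$ and a pole at $-ib$. In the variable $z$, the function $Z/i$ is thus real and rational of degree $k$, with a zero at $1$ and a pole at infinity. So it has the form (11) for a method of horizon $k$ with coprime $S$ and $G$.

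Proposition 2.2(b) and (12) give $U^\omega\circ Z=kU^\nu$. Hence $Z^{-1}([\mu,L])=I$. For $\sigma\in[\mu,L]$, all roots of $P_\sigma$ therefore lie on the circle $|z|=\rho_k$. This proves $r_k=\rho_k$.

(ii) By Proposition 4.2, every optimal method has this function $Z$, up to sign. Since $Z$ has degree $k$, it determines $S$ and $\eta G$.

For odd $j$ with $|j|\le k$, take $u=\mp i(\pi/2+j\pi/(2k))$, so that $X(u)=\mp iV(jK/k)$. These two points correspond to $z=\zeta_j$ and $z=\rho_k^2/\zeta_j$. At both, $k(u-u_0)$ is congruent to $i\pi(j+1)/2$ modulo $2\pi i$. They are thus zeros of $Z$ if $j\equiv3$, and poles if $j\equiv1\pmod4$. This lists $k$ distinct zeros and $k$ distinct poles, so the list is complete.

Finally, $u=M+i\pi/2$ gives $Z(1)=\sqrt{\mu L}$, and $z(1)=z_0$. This determines $|\eta|$.

(iii) The set $\mathcal D=\{s:|z(s)|\ge1\}$ is the closed disc in the lower half-plane with diameter $[-ia,-ib^3]$. Let $\Omega$ be its preimage under $X$ in the lower rectangle of Proposition 2.2(b).

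We use Study's theorem: a conformal map of the unit disc onto a convex domain maps each concentric subdisc onto a convex set [7, §2.5]. After a Möbius transformation, it shows that $\Omega$ is convex. The set $\Omega$ is also symmetric about the imaginary axis, so the extreme values of $\operatorname{Im}u$ on $\Omega$ are attained on that axis. Its boundary is a closed analytic curve and contains no segment. Hence $u_0$ is its only highest point, and the preimage of $-ib^3$ is its lowest point.

The derivative of $\log V$ is $\sqrt{(1-m_k^2\operatorname{sn}^2)/(1-\operatorname{sn}^2)}$, which increases strictly on $[0,K)$. Since $\log V(0)=0$, we get $b^3=V(K/k)^3<V(3K/k)$. By (5), it follows that
$$-2\pi<\operatorname{Im}k(u-u_0)<0\qquad\text{for }u\in\Omega\setminus\{u_0\}.$$
By Proposition 2.2(b), $Z$ omits $[-\mu,\mu]$ on $\mathcal D\setminus\{-ia\}$. It also omits $[\mu,L]$ there, because $\mathcal D$ does not meet $I$. At $-ia$ it has a simple zero. Thus $S(z)/(z-1)$ is stable, and so is $P_\sigma$ for every $0<\sigma\le L$. Proposition 2.1 gives convergence; for $A=0$ only the recursion with polynomial $S$ is present.

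Since $Y$ has order two, (12) shows that no root of $P_\sigma$ has multiplicity above two. This gives the bound $O(t\rho_k^{\,t})$. $\square$

**Three-Step Methods.** For $k=3$ the elliptic functions can be eliminated.

**Corollary 4.1.** *The rate $r_3$ is the unique $\rho\in(1/2,1)$ with*
$$\frac{(2\rho-1)^3}{\rho(2-\rho)^3}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.\tag{15}$$
*It is attained, with $\eta=2\sqrt{\rho(2-\rho)^3}/(L+\mu)$, by*
$$\mathbf w_{t+3}=(1-\rho+\rho^2)(\mathbf w_{t+2}+\rho\,\mathbf w_{t+1})-\rho^3\mathbf w_t-\eta\big(F(\mathbf w_{t+2})-\rho F(\mathbf w_{t+1})\big).$$

*Proof.* Put $\rho=\rho_3$. Theorem 4.1 gives $S=(z-1)(z-\rho^2)(z+\rho)$ and $G=z(z-\rho)$, which is the displayed recursion.

As $u$ moves from $M$ to $M+i\pi$, the point $X(u)$ traverses $I$ once, while $Z(X(u))$ traverses $[\mu,L]$ three times. So $Z$ takes the values $\mu$ and $L$ at two critical points inside $I$. On $z=\rho e^{i\varphi}$, with $x=\cos\varphi$, we have
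$$\eta^2Z^2=|S/G|^2=(1+\rho^2-2\rho x)^2\,\frac{1+x}{1-x}.$$
The critical points of this expression in $(-1,1)$ solve $2\rho x(1-x)=(1-\rho)^2$. Its value at such a point is $4\rho^2(1+x)^3(1-x)$. Vieta's formulas now give
$$\eta^2\mu L=(1+\rho)^3(1-\rho),\qquad\eta^2(L^2+\mu^2)=4\rho^2+20\rho(1-\rho)^2-2(1-\rho)^4.$$
Hence $\eta^2(L-\mu)^2=4(2\rho-1)^3$ and $\eta^2(L+\mu)^2=4\rho(2-\rho)^3$. This proves (15) and the formula for $\eta$. The left side of (15) increases from $0$ to $1$ on $[1/2,1]$, so the root is unique. $\square$

**Long Horizons.** The exact formula also measures what each additional step of memory is worth.

**Corollary 4.2.** *Let $p=e^{-\pi K(m)/K(m')}$ and $\rho_\infty=(1-p)/(1+p)$. For fixed $\kappa$ and $k\to\infty$,*
$$\rho_k=\rho_\infty\big(1+4p^k+O(p^{2k})\big),\qquad r_k-\rho_\infty=\Theta(p^k).$$
*As $\kappa\to\infty$, uniformly in $k\ge3$,*
$$r_k=1-\frac1{2\kappa}+O(\kappa^{-2}).$$

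*Proof.* We use three standard expansions as $\ell\to0$ [13, §§19.5, 22.10]. The nome of $\ell$ is $\ell^2/16+O(\ell^4)$. Next, $2K(\ell)/\pi=1+\ell^2/4+O(\ell^4)$. Finally, for bounded real $t$,
$$\operatorname{sn}(t;\ell')=\tanh t+\tfrac14\ell^2\big(\tanh t-t\operatorname{sech}^2t\big)+O(\ell^4).$$

By (8), the nome of $m_k'$ is $p^k$. Hence $m_k'^2=16p^k+O(p^{2k})$. Also by (8),
$$\frac{K(m_k)}k=\frac{2K(m_k')}{\pi}\,t_\infty,\qquad t_\infty=\tfrac12\log\frac1p=\operatorname{artanh}\rho_\infty.$$
On substituting, the terms containing $\operatorname{sech}^2t_\infty$ cancel, and we obtain the expansion of $\rho_k$. For even $k\ge4$ we have $\rho_k<r_k\le r_{k-1}=\rho_{k-1}$. So $r_k-\rho_\infty=\Theta(p^k)$ for both parities.

By monotonicity, $\rho_\infty\le r_k\le r_3$ for $k\ge3$. The number $p$ is the nome of $m'$, and $m'^2=4\kappa/(\kappa+1)^2$. Thus $p=1/(4\kappa)+O(\kappa^{-2})$, and $\rho_\infty=1-1/(2\kappa)+O(\kappa^{-2})$. The left side of (15) has derivative $8$ at $\rho=1$, and the right side is $1-4/\kappa+O(\kappa^{-2})$. So $r_3$ has the same expansion. $\square$

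General first-order methods reach the rate $1-1/\kappa+O(\kappa^{-2})$ per gradient evaluation. On ill-conditioned games, the best HGDA method therefore needs asymptotically twice as many evaluations, however long its memory.

**Even Horizons.** For even $k\ge4$, let $v=V(2K/k)$. Then
$$\rho_k<r_k\le\min\Big\{\rho_{k-1},\ \frac{v-1}{v+1}\Big\}.$$
Only the last bound is still to be proved. Since $k$ is even, $Y(ku+ik\pi/2)$ is invariant under $u\mapsto2M-u$. It therefore equals $\tilde Z(X(u))$ for a rational function $\tilde Z$ of degree $k$. As in Theorem 4.1(i), this function preserves the imaginary axis and satisfies $\tilde Z^{-1}([\mu,L])=I$. It has a zero at $-i$ and a pole at $-iv$. Hence $\tilde Z(\sqrt v\,s)$ has the form (11) for the change of variable (2) with $b=\sqrt v$. The corresponding method has rate $(v-1)/(v+1)$.

## 5 Concluding Remarks

We have determined the fastest instance of Historical Gradient Descent/Ascent for every odd horizon $k\ge3$, and the optimal rate for horizon two. In the odd case, all characteristic roots of the optimal method lie on one circle throughout the interval $[\mu,L]$. Polyak's heavy-ball method [14] has the same property in quadratic minimization. There two steps of memory are already optimal, whereas here no finite horizon attains the limit $\rho_\infty$.

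The exact value of $r_k$ for even $k\ge4$ remains open. Our lower bounds concern the class of [3], in which the players move simultaneously with the same constant coefficients. Our convergence guarantees concern bilinear games, and we make no claim about these methods on non-linear problems.

## A Omitted Proofs

### A.1 Proof of Proposition 2.2

We have
$$R(s)^2=(1-s^2)^2-(2\ell/\ell')^2s^2=(1+s^2)^2-(2/\ell')^2s^2.$$
The substitutions $v-1/v=(2\ell/\ell')\cos\varphi$, $\ v+1/v=2/(\ell'\sin\varphi)$ and $v-1/v=2\tan\varphi$ give, respectively,
$$\int_\alpha^\beta\frac{dv}{|R(v)|}=\ell'K,\qquad\int_0^\alpha\frac{dv}{R(v)}=\frac{\ell'K(\ell')}2,\qquad\int_1^{V_\ell(t)}\frac{dv}{R(iv)}=\frac{\ell't}2.\tag{16}$$
In the first integral, $[\alpha,1]$ and $[1,\beta]$ contribute equally.

(a) Apply (4) to $g=\pi/(\ell'KR)$. The resulting measure is $\nu_\ell$, and it has mass one by (16). Since $g_+$ is imaginary on $I_\ell$, the potential there is constant and equal to $\int_0^\alpha g=M$. The potential is odd, and it is harmonic off $\pm I_\ell$, including at infinity. The maximum principle completes the proof.

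(b) The function $u(s)=\int_0^sg$ is a Schwarz–Christoffel map. By (16), it sends the upper half-plane onto the rectangle $|\operatorname{Re}u|<M$, $0<\operatorname{Im}u<\pi$. It sends the points $0,\alpha,1,\beta,\infty$ to
$$0,\quad M,\quad M+i\pi/2,\quad M+i\pi,\quad i\pi.$$
Let $X_\ell$ be its inverse, extended by Schwarz reflection. Explicitly, $X_\ell(u)=\alpha\operatorname{sn}(\beta\ell'Ku/\pi;\,\alpha^2)$. The reflections give the periods, the order, the symmetries and the stated mapping properties. The identity $U^{\nu_\ell}(X_\ell(u))=\operatorname{Re}u$ follows from (4). Equation (5) is the last integral in (16).

(c) By (3), (4) and (16),
$$\int\theta\,d\nu_\ell=\frac12\int_a^bg(iv)\,dv=\frac\pi{2\ell'K}\int_a^b\frac{dv}{R(iv)}=\frac\pi{2K}\operatorname{sn}^{-1}(\rho;\ell).\qquad\square$$

### A.2 Proof of Theorem 3.1

Fix $\rho\in(0,1)$. Write $\rho'=\sqrt{1-\rho^2}$ and $h=\operatorname{artanh}\rho$, so that $b=e^h$. We show that a two-step method of rate less than $\rho$ exists if and only if
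$$\rho^{2/3}>m^{2/3}+(m'\rho')^{2/3}.\tag{17}$$
The difference of the two sides is strictly increasing in $\rho$ and changes sign on $(0,1)$, so this proves (7).

*Necessity.* Assume the conditions of Proposition 3.1. If $n_1=0$, then $d_0,d_1,d_2$ are non-zero and have the same sign, which contradicts $D(b)=0$. Similarly, $d_1\ne0$. Dividing $N$ and $D$ by these coefficients, we may assume $n_1=d_1=1$. This rescales the interval of values of $\sigma$, but preserves its ratio $\kappa$.

Each of $N$ and $D$ has a positive root, and hence a negative coefficient. Both factors in (6) are positive, so $n_j$ and $d_j$ cannot both be negative. Thus either $n_0,d_2<0$, or $n_2,d_0<0$.

Consider the first case. Then $d_0,n_2>0$, and there are positive numbers $\gamma,w,\sigma_1,\sigma_2$ with
$$d_0=\gamma w,\qquad d_2=-\gamma/w,\qquad n_0=-\sigma_1^2\gamma w,\qquad n_2=\sigma_2^2\gamma/w.\tag{18}$$
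Positivity of the two factors in (6) means $\sigma_1<\sigma<\sigma_2$. Define $\chi>0$, $\xi_1$ and $\xi_2$ by
$$e^{2\chi}=\frac{\sigma_2}{\sigma_1},\qquad e^{\xi_1}=\frac bw,\qquad e^{\xi_2}=\frac{\sigma_1w}{\sigma_2a}.$$
The equations $D(b)=0$ and $N(a)=0$ become
$$2\gamma\sinh\xi_1=1,\qquad2\gamma\sigma_1\sigma_2\sinh\xi_2=1.\tag{19}$$
So $\xi_1,\xi_2>0$, and $\log(b/a)=\xi_1+\xi_2+2\chi>0$.

In the second case, the same calculation applies to the reversed polynomials, whose positive roots are $1/a$ and $1/b$. It would give $1/b>1/a$, which is false. Only the first case can occur.

Put $\sigma=\sqrt{\sigma_1\sigma_2}\,e^x$. Inequality (6) reads
$$(\sigma^2-\sigma_1^2)(\sigma_2^2-\sigma^2)>\gamma^2\sigma^2(\sigma_2^2-\sigma_1^2)^2.$$
By (19), this is equivalent to
$$\cosh^2x<\cosh^2\chi\left(1-\frac{\sinh^2\chi}{\sinh\xi_1\sinh\xi_2}\right).\tag{20}$$
At one endpoint of the interval we have $|x|\ge\frac12\log\kappa$, that is, $\cosh^2x\ge1/m'^2$. Since $\xi_1+\xi_2=2(h-\chi)$, we also have $\sinh\xi_1\sinh\xi_2\le\sinh^2(h-\chi)$.

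Let $T=\tanh\chi<\rho$. Then $\sinh\chi/\sinh(h-\chi)=T\rho'/(\rho-T)$, and (20) implies
$$\frac{1-T^2}{m'^2}<1-\frac{T^2\rho'^2}{(\rho-T)^2}.\tag{21}$$
This forces $T>m$. Write $T=m/\sin\varphi$ with $\varphi\in(0,\pi/2)$. Then (21) is equivalent to
$$\rho>\frac m{\sin\varphi}+\frac{m'\rho'}{\cos\varphi}.\tag{22}$$
The minimum of the right side is $\big(m^{2/3}+(m'\rho')^{2/3}\big)^{3/2}$, attained at $\tan^3\varphi=m/(m'\rho')$. This proves (17).

*Sufficiency.* Assume (17), and take the minimizing $\varphi$. Then (22) holds, so $T=m/\sin\varphi$ lies in $(m,\rho)$. Set
$$\chi=\operatorname{artanh}T,\quad\xi_1=\xi_2=h-\chi,\quad\sigma_1=e^{-\chi},\quad\sigma_2=e^{\chi},\quad\gamma=\frac1{2\sinh\xi_1},\quad w=be^{-\xi_1}.$$
Define $N$ and $D$ by (18) and $n_1=d_1=1$. Equations (19) hold, so $N(a)=D(b)=0$. Since $n_0n_2<0$, the polynomial $N$ has only one positive root, and so $N(b)\ne0$.

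By (21), inequality (20) holds for all $|x|\le\frac12\log\kappa$. It implies $|x|<\chi$, so both factors in (6) are positive. After rescaling $D$ by $1/\sqrt{\mu L}$, Proposition 3.1 gives a method of rate less than $\rho$.

*Asymptotics.* Let $\rho=r_2$ and $\kappa\to\infty$. By (7), $(m'\rho')^{2/3}\le1-m^{2/3}=O(m'^2)$, so $\rho'=O(m'^2)$. Substituting this back into (7) gives $(m'\rho')^{2/3}=m'^2/3+O(m'^4)$. Hence $1-\rho^2\sim m'^4/27\sim16/(27\kappa^2)$, and so $1-\rho\sim8/(27\kappa^2)$. $\square$
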